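# The Price of Softmax Realizability: Lower Bounds for Offline Imitation Learning in $Q^\pi$-Realizable MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline imitation learning when the action-value functions of softmax linear policies are linear in known features. Moulin, Neu and Viano (2025) proposed this relaxation of all-policy realizability and showed that their algorithm, SPOIL, attains normalized error $\varepsilon$ from $\widetilde O(dH^2/\varepsilon^2)$ samples, where $H=1/(1-\gamma)$. We prove a lower bound with the same dependence on $H$ and $\varepsilon$. For $\varepsilon\le1/H$ and $d=O(\log H)$, every learner needs $\widetilde\Omega(H^2/\varepsilon^2)$ samples to return a stationary policy whose suboptimality has expected positive part at most $\varepsilon$. The relaxation causes this cost: with the same features, $\widetilde O(H/\varepsilon^2)$ samples suffice if all policies are realizable. More generally, the two assumptions are separated by a factor $\widetilde\Omega(\min\{H,1/\varepsilon\})$, also for the signed expected suboptimality. The proof uses an expert with cyclic preferences, together with MDPs that penalize any learner for violating Luce's choice axiom.

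## 1 Introduction

In offline imitation learning (IL), a learner receives state-action pairs recorded from an expert in an unknown Markov decision process (MDP). It must compete with the expert without observing rewards or collecting more data. Most guarantees for this problem require the expert to belong to a small policy class (Rajaraman et al., 2020; Foster et al., 2024). Moulin et al. (2025) showed that a condition on the environment can replace this requirement.

**Assumption (softmax realizability, informal).** *If the logits of a policy are linear in the known features, then so is its action-value function.*

Under this condition, SPOIL imitates an arbitrary expert. Two aspects of that result motivate our work. First, the condition is weaker than the usual one, which asks for linearity under every policy (Weisz et al., 2023), and the analysis of SPOIL loses nothing from the weakening. Second, the horizon dependence is steep: accuracy $\varepsilon'$ in the total return takes $\widetilde O(d(1-\gamma)^{-4}\varepsilon'^{-2})$ samples. The proof relies on Hoeffding's inequality, so one might expect a variance-aware method to save a factor of the horizon.

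We show that no method can save this factor, and that the weaker assumption is the reason. Under all-policy realizability, a learner facing our instances can avoid the extra factor by leaving the softmax class. Under softmax realizability, there are environments consistent with the data that punish it for doing so. Table 1 summarizes the results. To our knowledge, they are the first lower bounds matching the horizon dependence of SPOIL, and the first statistical separation of the two assumptions in IL. Appendix A discusses earlier work.

**Table 1.** Sample complexity on the features constructed here, up to logarithms. We write $\mathrm{Gap}$ for the normalized suboptimality and $J=\min\{H,1/\varepsilon\}$.

| Result | Realizable policies | Output | $\mathbb E[\mathrm{Gap}]\le\varepsilon$ | $\mathbb E[\mathrm{Gap}_+]\le\varepsilon$ |
|---|---|---|---|---|
| SPOIL (Moulin et al., 2025) | softmax | softmax | $\le H^2/\varepsilon^2$ | $\le H^2/\varepsilon^2$ |
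| **Theorem 1** | softmax | any | $\ge HJ/\varepsilon$ | $\ge HJ/\varepsilon^2$ |
| **Theorem 2** | all | any | $\le H/\varepsilon$ | $\le H/\varepsilon^2$ |
| **Theorem 3** | all | softmax | $\ge H^2/\varepsilon$ | $\ge H^2/\varepsilon^2$ |

**Notation.** We write $z_+=\max\{z,0\}$, $\mathbf 1_x$ for the point mass at $x$, and $\mathbb I\{\cdot\}$ for indicators. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants. A tilde also hides logarithms.

## 2 Preliminaries

**Markov decision processes.** An MDP has a finite state space, $A$ actions, a kernel $P$, rewards $r\in[0,1]$, an initial distribution $\nu_0$ and a discount factor $\gamma=1-1/H$. As in Moulin et al. (2025), *policy* means stationary policy. We use the standard value functions $Q^\pi,V^\pi$, the normalized discounted occupancy measure $\mu^\pi$, and the normalized return $\rho^\pi=\mathbb E_{\mu^\pi}[r]$. Write $Q(x,\pi)=\sum_a\pi(a|x)Q(x,a)$. For an expert $\pi_E$, the performance-difference lemma (Kakade and Langford, 2002) states that

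$$\mathrm{Gap}(\pi):=\rho^{\pi_E}-\rho^\pi=\mathbb E_{(x,a)\sim\mu^{\pi_E}}\big[Q^\pi(x,a)-Q^\pi(x,\pi)\big].$$

**Imitation learning.** The learner knows $\gamma$, $\nu_0$ and features $\varphi(x,a)\in\mathbb R^d$ of Euclidean norm at most $1$. It receives $n$ independent pairs from $\mu^{\pi_E}$ and returns a policy $\pi^{\rm out}$, possibly at random. We consider two goals:

$$\mathbb E[\mathrm{Gap}(\pi^{\rm out})]\le\varepsilon,\tag{1}$$

$$\mathbb E[\mathrm{Gap}(\pi^{\rm out})_+]\le\varepsilon.\tag{2}$$

Moulin et al. state their results for (1), where beating the expert on some datasets can offset failures on others. Goal (2) excludes this cancellation. A guarantee that $\mathrm{Gap}\le\varepsilon/2$ with probability $1-\varepsilon/2$ implies (2), so lower bounds for (2) also apply to high-probability guarantees.

A policy is *softmax* if $\pi(a|x)\propto\exp\langle\varphi(x,a),\theta\rangle$ for some $\theta\in\mathbb R^d$.

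**Assumption 1 (softmax realizability).** *For every softmax policy $\pi$, there is $\theta^\pi$ with $\|\theta^\pi\|\le H$ and $Q^\pi=\langle\varphi,\theta^\pi\rangle$.*

**Assumption 2 (all-policy realizability).** *The same holds for every policy.*

Assumption 1 implies the linear assumption of Moulin et al. with $B_\varphi=1$ and $B_\theta=H$, for every step size and number of iterations. Our lower bounds therefore hold in their setting.

## 3 The price of softmax realizability

We first observe that the analysis of SPOIL already covers the stronger goal.

**Proposition 1.** *Under Assumption 1, SPOIL achieves (2) with $n=O(dH^2\varepsilon^{-2}\log(HA/\varepsilon))$.*

*Proof.* Let $\mathcal Q=\{\langle\varphi,\theta\rangle:\|\theta\|\le H\}$ and $\mathcal L(\pi;Q)=\mathbb E_{\mu^{\pi_E}}[Q(x,a)-Q(x,\pi)]$. Let $\widehat{\mathcal L}$ be the empirical version, and set $\Delta(\pi)=\sup_{Q\in\mathcal Q}|\mathcal L(\pi;Q)-\widehat{\mathcal L}(\pi;Q)|$. SPOIL returns a uniformly random softmax iterate $\pi_k$, whose critic $Q_k$ maximizes $\widehat{\mathcal L}(\pi_k;\cdot)$ over $\mathcal Q$. Since $\mathcal Q$ is symmetric and contains $Q^{\pi_k}$,

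$$|\mathrm{Gap}(\pi_k)|\le\sup_{Q\in\mathcal Q}\mathcal L(\pi_k;Q)\le\mathcal L(\pi_k;Q_k)+2\Delta(\pi_k).$$

The proof of Theorem 1 of Moulin et al. (2025) bounds the expected average of the right-hand side by $5\varepsilon$ at the stated sample size. Rescale $\varepsilon$. ∎

### 3.1 A lower bound for every learner

**Theorem 1.** *Suppose $J=\min\{H,1/\varepsilon\}$ exceeds an absolute constant. There are features with $d,A=O(\log J)$ and an initial distribution with the following properties. A learner that achieves (1) for all experts and all MDPs satisfying Assumption 1 needs*

$$n\gtrsim\frac{HJ}{\varepsilon\log^5J}.$$

*A learner that achieves (2) on these instances needs*

$$n\gtrsim\frac{HJ}{\varepsilon^2\log^6J}.$$

For $\varepsilon\le1/H$, the minimax sample complexity of (2) on these features is thus $\widetilde\Theta(H^2/\varepsilon^2)$. In terms of the accuracy $\varepsilon'=H\varepsilon\in(0,1]$ in the total return, it is $\widetilde\Theta((1-\gamma)^{-4}\varepsilon'^{-2})$, and SPOIL attains it.

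### 3.2 Separation from all-policy realizability

Call the map $a\mapsto\varphi(x,a)$ the *type* of the state $x$. Let $n_o$ count the samples of type $o$, and let $n_{o,a}$ count those among them with action $a$.

**Theorem 2.** *If Assumption 2 holds and there are $S$ types, the policy $\widehat\pi(a|o)=(n_{o,a}+1)/(n_o+A)$ satisfies*

$$\mathbb E[\mathrm{Gap}(\widehat\pi)]\le\frac{HSA}n,\qquad\mathbb E|\mathrm{Gap}(\widehat\pi)|\le\sqrt{\frac{HSA}n}.$$

This is a reduction to tabular behavior cloning, proved in Appendix B.3. The features of Theorem 1 have $S=O(\log J)$. Hence, for either goal, replacing Assumption 2 by Assumption 1 multiplies the sample complexity by at least $J/\mathrm{polylog}(J)$.

Learners with softmax outputs, including SPOIL, cannot obtain the rates of Theorem 2.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for $H\ge C$ and $\varepsilon\le1/(C\log^4H)$. For some features with $d,A,S=O(\log H)$, a learner that always returns a softmax policy needs $n\gtrsim H^2/(\varepsilon\log^2H)$ for (1) and $n\gtrsim H^2/(\varepsilon^2\log^3H)$ for (2), even under Assumption 2.*

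## 4 Analysis

Our expert compares neighboring items on a cycle. It strongly prefers the clockwise item, except at two opposite *bridges*, where it picks that item with probability about $1/10$. The odds of a softmax policy multiply to one around the cycle. To select every item as often as the expert, such a policy must therefore almost never move clockwise at a bridge.

Now let the two halves of the cycle be regions with different rewards. A policy that rarely crosses between them amplifies any error in its net crossing rate by $H$. The data reveal the correct rate only as the difference of two large, noisy counts.

A learner could avoid this amplification by crossing as often as the expert does. The main step of the proof is to rule that out.

### 4.1 Features and experts

Fix an even $L\ge4$, an integer $N\ge1$, and $M=2L$. Fix $\lambda$ with

$$H\lambda\ge4,\qquad\beta:=(M+1)\lambda\le10^{-3}.\tag{3}$$

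In particular, $1/\gamma\le1.001$. Actions and *items* are both indexed by $\mathbb Z_M$. The states are as follows.

- At a *pair* $e_k$, $k\in\mathbb Z_M$, action $a$ selects the item of $\{k,k+1\}$ with the parity of $a$. The bridges are $k=0$ and $k=L$.
- At the *full menu* $x_\star$, action $a$ selects item $a$.
- At the *gates* $g_1,\dots,g_N$ and the *rest states* $y_1,y_2$, no item is selected.

Write $i(x,a)$ for the selected item. All gates share one label, and every other state has its own. The feature $\varphi(x,a)$ concatenates the indicator vectors of the label and the item, divided by $\sqrt2$. The item block is zero if no item is selected. Thus $A=M$, $d=2M+4$, and the $S=M+4$ types are the labels.

Let $u=\frac23\mathbf 1_{y_1}+\frac13\mathbf 1_{y_2}$. All our MDPs start from

$$\nu_0=\lambda\sum_k\mathbf 1_{e_k}+\frac\lambda N\sum_z\mathbf 1_{g_z}+(1-\beta)u.$$

An expert is specified by $\delta\in[0,1/2]$ and a *key* $\sigma\in\{0,1\}^N$. At $e_k$ it plays $k+1$ with probability $\alpha_k$ and $k$ otherwise, where

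$$\alpha_0=\tfrac1{10}+\delta,\qquad\alpha_L=\tfrac1{10},\qquad\alpha_k=1\ \ (k\text{ odd}),\qquad\alpha_k=\tfrac45\ \ (\text{other even }k).$$

It plays $\sigma_z$ at $g_z$, and $0$ at the remaining states. Set $\mu_{\delta,\sigma}(x,a)=\nu_0(x)\pi_E(a|x)$.

Call a function of $(x,a)$ *additive* if it is a function of the type plus a function of the selected item. The next lemma turns a kernel into two instances with opposite gaps.

**Lemma 1.** *Suppose $\mathbb E_{\mu_{\delta,\sigma}}[P(\cdot|x,a)]=\nu_0$, and let $Q^\pi$ be the action-value function for $P$ and a reward $r\in[0,1]$. The two MDPs with rewards $r/M$ and $(1-r)/M$ have expert occupancy $\mu_{\delta,\sigma}$ and*

$$\mathrm{Gap}(\pi)=\mp\frac1M\,\mathbb E_{x\sim\nu_0}\big[Q^\pi(x,\pi)-Q^\pi(x,\pi_E)\big].$$

*They satisfy Assumption 1 if $Q^\pi$ is additive for all softmax policies, and Assumption 2 if it is additive for all policies.*

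*Proof.* The distribution $\nu_0$ is stationary for the expert, which gives the occupancy. The two value functions are $Q^\pi/M$ and $(H-Q^\pi)/M$, so the gap formula follows from the performance-difference lemma. Both functions take values in $[0,H/M]$, and they are additive if $Q^\pi$ is. Choose the additive representation in which the type of $x_\star$ has coefficient zero. Every coefficient then has magnitude at most $H/M$, so $\|\theta^\pi\|\le\sqrt{2d}\,H/M\le H$. ∎

### 4.2 Enforcing the choice axiom

For a policy $\pi$, let $q_k$ be its probability of selecting item $k+1$ at $e_k$, and let $p_k=\pi(k|x_\star)$. Take $\delta=0$ and define

$$F_k=\alpha_{k-1}+1-\alpha_k,\qquad f_k=(q_{k-1}-\alpha_{k-1})-(q_k-\alpha_k),\qquad h_k=p_kq_k-p_{k+1}(1-q_k).$$

Under $\nu_0$, the expert selects item $k$ with probability $\lambda F_k$, and $\pi$ does so with probability $\lambda(F_k+f_k)$. Both $F_k$ and $F_k+f_k$ lie in $[0,2]$.

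The identity $h_k=0$ says that the odds between $k$ and $k+1$ do not change when more items are offered. This is the choice axiom of Luce (1959), and every softmax policy satisfies it.

Finally, let $c_k=1/2$ for even $k$ and $c_k=1/20$ for odd $k$, and set

$$\bar c_k=(1-q_k)c_k+q_kc_{k+1},\qquad W_\sigma=\frac1N\sum_z\pi\big(\{a:a\not\equiv\sigma_z \bmod 2\}\mid g_z\big).$$

**Lemma 2 (tests).** *There is $\omega\ge1/(300M^2)$ with the following property. For every $k$, every $\sigma$, and each function $\Phi$ below, there are two MDPs with expert occupancy $\mu_{0,\sigma}$ whose gaps equal $\omega\Phi(\pi)$ and $-\omega\Phi(\pi)$ for all policies $\pi$:*

$$\Phi_1=f_k,\qquad\Phi_2=\frac{f_k}{1-\gamma(F_k+f_k)/4},$$

$$\Phi_3=f_k-\frac{1-q_k}{\bar c_k}(c_kf_k+c_{k+1}f_{k+1}),\qquad\Phi_4=\Phi_3+\frac{\gamma c_{k+1}}{40}\cdot\frac{W_\sigma h_k}{\bar c_k}.$$

*The MDPs for $\Phi_1,\Phi_2,\Phi_3$ satisfy Assumption 2. Those for $\Phi_4$ satisfy Assumption 1.*

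The proof is in Appendix B.1. In the MDP for $\Phi_4$, items $k$ and $k+1$ consume a budget, and unused budget is spent at $e_k$. A visit to $x_\star$ breaks even exactly when $h_k=0$. A gate grants budget either directly or through such a visit, and only the key tells these options apart. The two options have equal value under softmax policies, as realizability requires. Under other policies their values can differ.

Fix a learner. Let $\mathbb P_\delta$ be the joint law of a uniform key, $n$ samples from $\mu_{\delta,\sigma}$, and the output policy. From now on, $p_k,q_k,f_k,h_k,W_\sigma$ refer to that output. Let $\mathcal G$ be the event that $q_k\ge2/3$ for all $k\notin\{0,L\}$.

**Lemma 3.** *If the learner achieves (1) on all tests $\Phi_1,\Phi_2$, then $\mathbb P_0[\mathcal G^c]\lesssim M^4\varepsilon$. If it also does so on all tests $\Phi_3,\Phi_4$, and $n\le N/2$, then for every $t>0$,*

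$$\mathbb P_0\big[\min\{q_0,q_L\}\le t\big]\ge\frac18-O\Big(M\eta+\frac\eta t\Big),\qquad\text{where }\eta=M^4\varepsilon+2^{-L}.$$

*Proof.* Using both signs and averaging over keys gives $|\mathbb E_0\Phi_j|\le300M^2\varepsilon$ for each test passed. We have

$$\Big(1-\frac{\gamma F_k}4\Big)\Phi_2-\Phi_1=\frac{\gamma f_k^2/4}{1-\gamma(F_k+f_k)/4}\ge\frac{\gamma f_k^2}4,$$

so $\mathbb E_0f_k^2\lesssim M^2\varepsilon$. By the Cauchy–Schwarz and Markov inequalities, $\sum_k|f_k|\le1/30$ except with probability $O(M^4\varepsilon)$. In that case, for $k\notin\{0,L\}$,

$$q_k=\alpha_k+(q_0-\alpha_0)-\sum_{j=1}^kf_j\ge\frac45-\frac1{10}-\frac1{30}=\frac23.$$

This proves the first claim.

For the second, let $\Xi=W_\sigma\mathbb I\{\mathcal G\}\in[0,1]$. At least half of the gates are absent from the data. Given the data and the output, their keys are uniform. Hence $\mathbb E_0W_\sigma\ge1/4$ and $\mathbb E_0\Xi\ge1/4-O(\eta)$. Subtracting $\Phi_3$ from $\Phi_4$, and using $|h_k/\bar c_k|\le20$ on $\mathcal G^c$, gives

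$$\mathbb E_0[\Xi\,h_k/\bar c_k]\lesssim\eta\qquad\text{for every }k.\tag{4}$$

The ratio $q_k/\bar c_k$ increases with $q_k$, and $(1-q_k)/\bar c_k$ decreases. On $\mathcal G$, for $k\notin\{0,L\}$, comparison with $q_k=2/3$ therefore gives

$$\frac{h_k}{\bar c_k}\ge\frac{2p_k-p_{k+1}}{c_k+2c_{k+1}}.$$

Set $\bar p_k=\mathbb E_0[\Xi p_k]$. By (4), $\bar p_k\le\bar p_{k+1}/2+O(\eta)$ for these $k$. Iterating along each half of the cycle yields

$$\bar p_k\le2^{k-L}\bar p_L+O(\eta),\qquad\bar p_{L+k}\le2^{k-L}\bar p_0+O(\eta)\qquad(1\le k\le L).$$

In particular, $\bar p_1,\bar p_{L+1}\lesssim\eta$. Summing these inequalities and using $\sum_k\bar p_k=\mathbb E_0\Xi$ also gives $\bar p_0+\bar p_L\ge1/8-O(M\eta)$.

At a bridge, we use $h_k/\bar c_k\ge2p_kq_k-20p_{k+1}$. Then (4) gives $\mathbb E_0[\Xi p_kq_k]\lesssim\eta$ for $k\in\{0,L\}$. Since $\Xi(p_0+p_L)\in[0,1]$,

$$\mathbb P_0\big[\min\{q_0,q_L\}\le t\big]\ge\mathbb E_0\Big[\Xi(p_0+p_L)\Big(1-\frac{\min\{q_0,q_L\}}t\Big)\Big]\ge\bar p_0+\bar p_L-O(\eta/t).\qquad∎$$

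### 4.3 Policies that rarely cross a bridge

Define the rescaled crossing rates and their relative imbalance by

$$U=\gamma H\lambda q_0,\qquad Y_\delta=\gamma H\lambda(q_L+\delta),\qquad Z_\delta=\frac{|U-Y_\delta|}{1+U+Y_\delta}.$$

**Lemma 4 (two regions).** *For every $\delta$, $\sigma$ and $j\in\{1,2\}$, there are two MDPs satisfying Assumption 2, with expert occupancy $\mu_{\delta,\sigma}$ and gaps $\pm\Gamma_{j,\delta}(\pi)/M$. The functions $\Gamma_{j,\delta}$ do not depend on $\sigma$, and every policy satisfies*

$$|\Gamma_{1,\delta}|\ge Z_\delta/3,\qquad\Gamma_{2,\delta}-\Gamma_{1,\delta}\ge Z_\delta^2/9.$$

The proof is in Appendix B.2. We combine this lemma with Le Cam's two-point method.

**Lemma 5.** *Suppose $M\varepsilon\le10^{-5}$ and $\mathbb P_0[\min\{q_0,q_L\}\le1/(H\lambda)]\ge1/10$. Achieving (1) on all instances of Lemma 4 requires $n\gtrsim\lambda H^2/(M\varepsilon)$. Achieving (2) on them requires $n\gtrsim\lambda H^2/(M\varepsilon)^2$.*

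*Proof.* Let $b\in(0,1]$ and $\delta=b/(\gamma H\lambda)$, which is at most $1/2$ by (3). Then $Y_\delta=Y_0+b$, so for every policy some $s\in\{0,\delta\}$ has $|U-Y_s|\ge b/2$. If $\min\{q_0,q_L\}\le1/(H\lambda)$, then $\min\{U,Y_s\}\le2$, and hence

$$Z_s\ge\frac{|U-Y_s|}{5+|U-Y_s|}\ge\frac b{11}.$$

It follows that $\mathbb P_0[Z_0\ge b/11]+\mathbb P_0[Z_\delta\ge b/11]\ge1/10$.

Suppose that

$$n\le\frac1{2400\lambda\delta^2}=\frac{\gamma^2\lambda H^2}{2400b^2}.\tag{5}$$

Given the key, the two data distributions differ only in the action at $e_0$. By the facts in Appendix C, $\mathrm{KL}(\mathbb P_\delta\|\mathbb P_0)\le12n\lambda\delta^2\le1/200$, and the total variation distance is at most $1/20$. Thus some $s\in\{0,\delta\}$ satisfies $\mathbb P_s[Z_s\ge b/11]\ge1/40$. For this $s$, Lemma 4 gives

$$\mathbb E_s[\Gamma_{2,s}-\Gamma_{1,s}]\ge\frac{b^2}{43560},\qquad\mathbb E_s|\Gamma_{1,s}|\ge\frac b{1320}.$$

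Under (1), the first expectation is at most $2M\varepsilon$, which is a contradiction for $b=300\sqrt{M\varepsilon}$. Under (2), the second is at most $2M\varepsilon$, which is a contradiction for $b=3000M\varepsilon$. Both choices have $b\le1$. In each case (5) must therefore fail. ∎

*Proof of Theorem 1.* Let $L$ be the smallest even integer at least $\log_2J$, and take

$$N=2\lceil H^2/\varepsilon^2\rceil,\qquad\lambda=\frac J{C_0HM^4},$$

where $C_0$ is a large absolute constant. For large $J$, both (3) and $M\varepsilon\le10^{-5}$ hold. We may assume $n\le N/2$, since otherwise the claimed bounds already hold.

Either goal implies (1), so Lemma 3 applies with $\eta\le2M^4/J$ and $t=1/(H\lambda)=C_0M^4/J$. It gives

$$\mathbb P_0\big[\min\{q_0,q_L\}\le1/(H\lambda)\big]\ge\frac18-O\Big(\frac{M^5}J+\frac1{C_0}\Big)\ge\frac1{10},$$

once $C_0$ and then $J$ are large enough. Lemma 5 yields $n\gtrsim HJ/(M^5\varepsilon)$ for (1) and $n\gtrsim HJ/(M^6\varepsilon^2)$ for (2). ∎

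*Proof of Theorem 3.* Let $L$ be the smallest even integer at least $\log_2H$, and take $N=1$ and $\lambda=10^{-3}/(M+1)$. For large $C$, both (3) and $M\varepsilon\le10^{-5}$ hold, and the first part of Lemma 3 gives $\mathbb P_0[\mathcal G]\ge1/2$.

A softmax policy satisfies $\prod_kq_k/(1-q_k)=1$. On $\mathcal G$ this forces $q_0q_L\le2^{2-M}$, so

$$\min\{q_0,q_L\}\le2^{1-L}\le2/H\le1/(H\lambda).$$

Lemma 5 gives both bounds. All instances used here satisfy Assumption 2. ∎

**Remark.** The estimator of Theorem 2 is inconsistent under Assumption 1. Take $\delta=0$ and a key with equally many zeros and ones. With infinite data, the estimator has $q_k=\alpha_k$ and $W_\sigma=1/2$. Then $h_k=p_k$ for odd $k$ and $h_k\ge p_k/10-p_{k+1}$ for even $k$, so $\max_k|h_k|\ge1/(20M)$. Its gap on one of the tests $\Phi_4$ is therefore $\gtrsim M^{-3}$, whatever it does at the unobserved state $x_\star$.

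## 5 Conclusions

Requiring realizability only for softmax policies has a statistical cost. It can force a learner to avoid an action that the expert takes regularly, and the resulting policy is sensitive to sampling error. For goal (2) and $\varepsilon\le1/H$, this makes the dependence of SPOIL on $H$ and $\varepsilon$ optimal up to logarithms. Two directions remain open.

**The remaining regimes.** Our lower bound for unrestricted learners does not match SPOIL for the signed goal (1), or when $\varepsilon\gg1/H$. We also make no claim about the optimal dependence on $d$.

**Trajectories and memory.** We use the protocol of Moulin et al. (2025), with independent state-action pairs and stationary outputs. Our tests have different dynamics, so a learner that observes transitions, or a policy with memory, could tell them apart. We do not know whether the separation persists in those models.

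## A Additional related works

The closest lower bound is due to Viano et al. (2026). They show that when only the expert's value function is realizable, offline IL must pay for the size of the state space or of the expert class. Under Assumption 1, SPOIL avoids both costs, so the question here is the exact polynomial rate. Karimi and Tan (2025) study realizability restricted to greedy or softmax policies in reinforcement learning. Their hardness results are computational, and they allow different features for policies and values.

Rajaraman et al. (2020) obtain tabular lower bounds from expert actions at unobserved states. Our gates use that device. They also prove a $\widetilde O(1/n)$ expected gap for stochastic tabular experts. Foster et al. (2024) analyze behavior cloning through divergences between trajectory laws, and show that stochastic experts can require $\varepsilon^{-2}$ samples. Theorem 2 is an elementary counterpart of these upper bounds, included to make the separation self-contained.

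The choice axiom and its product rule for odds are due to Luce (1959). Pitis (2026) uses axioms of this kind to characterize entropy-regularized policies. In our argument the axiom is not imposed on the learner. An averaged form of it, inequality (4), follows from the requirement to imitate well.

## B Omitted proofs

### B.1 Proof of Lemma 2 (tests)

Fix $k$ and $\sigma$, and write $\mu=\mu_{0,\sigma}$. We first use the signed reward

$$R(x,a)=\mathbb I\{i(x,a)=k\}-F_k\,\mathbb I\{x\text{ is a gate}\}.$$

It satisfies $|R|\le2$ and $\mathbb E_\mu R=0$, and it vanishes at rest states. For each $\Phi$ we build a kernel $P_0$ with the following properties, where $Q_0,V_0$ denote the values of $\pi$ under $(P_0,R)$.

- **(a)** $\mathbb E_\mu[P_0(\cdot|x,a)]=\nu_0$.
- **(b)** The restriction of $P_0(\cdot|x,a)$ to the rest states is $m(x,a)u$, with $m\ge1/25$. All rows with $x\in\{y_1,y_2\}$ coincide and have $m\ge1-\beta$.
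- **(c)** $\mathbb E_{\nu_0}[Q_0(x,\pi)-Q_0(x,\pi_E)]=\lambda\Phi(\pi)$, and $Q_0$ is additive for the required policies.

By (b), the two rest states have the same value, which we denote by $v$.

**Step 1: the tests $\Phi_1$ and $\Phi_2$.** For $\xi\in\{0,1/4\}$, set

$$P_0(\cdot|x,a)=\nu_0+\xi\big(\mathbb I\{i(x,a)=k\}-\lambda F_k\big)\big(\mathbf 1_{e_{k-1}}+\mathbf 1_{e_k}-2u\big).$$

The entries at $e_{k-1}$ and $e_k$ are at least $\lambda/2$. We have $m\ge1/2-\beta$ everywhere and $m\ge1-\beta$ at rest states. The scalar coefficient has mean zero under $\mu$. Thus $P_0$ is a kernel satisfying (a) and (b).

The Bellman equation gives

$$Q_0(x,a)=v-F_k\,\mathbb I\{x\text{ is a gate}\}+D\,\mathbb I\{i(x,a)=k\},$$

where

$$D=1+\gamma\xi\big(V_0(e_{k-1})+V_0(e_k)-2v\big)=1+\gamma\xi D(F_k+f_k).$$

So $Q_0$ is additive for every policy, and the expectation in (c) is

$$\lambda Df_k=\frac{\lambda f_k}{1-\gamma\xi(F_k+f_k)}.$$

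The two values of $\xi$ give $\Phi_1$ and $\Phi_2$.

**Step 2: the tests $\Phi_3$ and $\Phi_4$.** Define the cost $c(x,a)=c_{i(x,a)}$ if $i(x,a)\in\{k,k+1\}$, and $c(x,a)=0$ otherwise. Define the budget by

$$B(e_k)=\tfrac1\gamma,\quad B(e_{k-1})=c_k,\quad B(e_{k+1})=c_{k+1},\quad B(x_\star)=\tfrac12,\quad B(g_z)=\tfrac1{40},$$

and $B=0$ elsewhere. For $\xi\in\{0,1/40\}$, let $w(x,a)=\xi$ if $x=g_z$ and $a\not\equiv\sigma_z\pmod2$, and $w(x,a)=0$ otherwise. With $\bar B=\mathbb E_\mu[B-c]$, set

$$P_0(\cdot|x,a)=\nu_0+\Big(B-c-\frac{\gamma w}2-\bar B\Big)(\mathbf 1_{e_k}-u)+w\,(\mathbf 1_{x_\star}-u).$$

The expert always has $w=0$, so (a) holds.

We next check that $P_0$ is a kernel. By inspection, $B-c-\gamma w/2\ge0$, so $\bar B\ge0$. The even element $j$ of $\{k,k+1\}$ has $c_j=1/2$ and $F_j=2-\alpha_j\ge6/5$. Therefore

$$\frac{\bar B}\lambda=\frac1\gamma+\frac{11}{20}+\frac1{40}-c_kF_k-c_{k+1}F_{k+1}\le\frac1\gamma-\frac1{40}\le1,$$

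and the entry at $e_k$ is nonnegative. The mass on the rest states is

$$m=1-\beta+\bar B-\big(B-c+(1-\gamma/2)w\big).$$

The last bracket is at most $1/\gamma-1/20$ at $e_k$, at most $1/2$ elsewhere, and zero at rest states. With (3), this proves (b).

Put $D=\gamma(V_0(e_k)-v)$ and $G=V_0(x_\star)-v-D/2$. The Bellman equation becomes

$$Q_0=v+R+D(B-c)+\gamma Gw.\tag{6}$$

Averaging (6) over $\pi(\cdot|e_k)$ gives $D/\gamma=1-q_k+D/\gamma-D\bar c_k$. Hence $D=(1-q_k)/\bar c_k$. Averaging over $\pi(\cdot|x_\star)$ then gives

$$G=p_k-D(p_kc_k+p_{k+1}c_{k+1})=\frac{c_{k+1}h_k}{\bar c_k}.$$

All terms of (6) except the last are additive. The last term vanishes if $\xi=0$, and also if $\pi$ is softmax, because then $h_k=0$. The expectation in (c) equals

$$\lambda\big(f_k-D(c_kf_k+c_{k+1}f_{k+1})+\gamma\xi W_\sigma G\big).$$

The two values of $\xi$ give $\Phi_3$ and $\Phi_4$.

**Step 3: removing the factor $\lambda$.** We let $R$ influence which rest state is entered, and pay the reward throughout the stay there. Let $\chi(y_1)=-1/2$, $\chi(y_2)=1$, and $\chi=0$ elsewhere, so that $\mathbb E_u\chi=0$. Set

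$$\psi=(1-\beta)\chi+R/100,\qquad P(\cdot|x,a)=P_0(\cdot|x,a)+\psi(x,a)(\mathbf 1_{y_2}-u).$$

The entries at $y_1$ and $y_2$ are $\frac23(m-\psi)$ and $\frac13(m+2\psi)$. They are nonnegative by (b), because $\psi\in\{-(1-\beta)/2,\,1-\beta\}$ at rest states and $|\psi|\le1/50$ elsewhere. Since $\mathbb E_\mu\psi=0$, property (a) is preserved. Moreover, $P\chi=\psi$ and $PV_0=P_0V_0$.

Let $\Lambda=1/(1-\gamma+\gamma\beta)$. The action-value function for $(P,\chi)$ is $\Lambda\chi+\gamma\Lambda Q_0/100$, because this function solves the Bellman equation:

$$\chi+\gamma P\Big(\Lambda\chi+\frac{\gamma\Lambda}{100}V_0\Big)=\big(1+\gamma\Lambda(1-\beta)\big)\chi+\frac{\gamma\Lambda}{100}(R+\gamma P_0V_0)=\Lambda\chi+\frac{\gamma\Lambda}{100}Q_0.$$

It is additive whenever $Q_0$ is. Apply Lemma 1 to $P$ and $r=(1+\chi)/2$. By (c), the gaps are $\pm\omega\Phi$ with $\omega=\gamma\Lambda\lambda/(200M)$. Finally, $1-\gamma\le\lambda$ implies $\Lambda\lambda\ge1/(M+2)$, so $\omega\ge1/(300M^2)$. ∎

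### B.2 Proof of Lemma 4 (two regions)

We partition the states into $\mathcal X_+$ and $\mathcal X_-$. Put $e_1,\dots,e_L$ in $\mathcal X_+$, and put the other pairs and $x_\star$ in $\mathcal X_-$. Of the two blocks $\{y_1,g_1,\dots,g_N\}$ and $\{y_2\}$, put the one containing $y_j$ in $\mathcal X_+$ and the other in $\mathcal X_-$. Then $\nu_0(\mathcal X_+)=m_j$ and $\nu_0(\mathcal X_-)=m_{3-j}$, where

$$m_2=L\lambda+\frac{1-\beta}3\in[1/3,\,0.34],\qquad m_1=1-m_2.$$

If an item is selected, let $\zeta(x,a)=\mathbb I\{i(x,a)\in\{1,\dots,L\}\}$. Otherwise, let $\zeta(x,a)=\mathbb I\{x\in\mathcal X_+\}$, except that $\zeta(y_j,a)=1-\delta\lambda/\nu_0(y_j)$. Define

$$P(\cdot|x,a)=\zeta\,\nu_0(\cdot|\mathcal X_+)+(1-\zeta)\,\nu_0(\cdot|\mathcal X_-),\qquad r(x,a)=\mathbb I\{x\in\mathcal X_+\}.$$

The region can change only at $e_0$, $e_L$ and $y_j$. Thus

$$\mathbb E_{\mu_{\delta,\sigma}}\zeta=m_j+\lambda(\alpha_0-\alpha_L-\delta)=m_j,$$

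and Lemma 1 applies.

Let $V_\pm$ be the mean of $V^\pi$ under $\nu_0(\cdot|\mathcal X_\pm)$, and let $D=V_+-V_-$. Then $Q^\pi=r+\gamma V_-+\gamma D\zeta$, which is additive for every policy. Averaging over the two regions gives

$$D=1+\gamma D\Big(1-\frac{\lambda(q_L+\delta)}{m_j}-\frac{\lambda q_0}{m_{3-j}}\Big).$$

Hence $D=H/K_j$, where $K_j=1+Y_\delta/m_j+U/m_{3-j}$. The gaps are $\pm\Gamma_{j,\delta}/M$ with

$$\Gamma_{j,\delta}=\gamma D\lambda\big((q_0-\alpha_0)-(q_L-\alpha_L)\big)=\frac{U-Y_\delta}{K_j}.$$

Since $K_j\le3(1+U+Y_\delta)$, the first inequality follows. For the second, $1/m_2-1/m_1\ge1$, so

$$\Gamma_{2,\delta}-\Gamma_{1,\delta}=\Big(\frac1{m_2}-\frac1{m_1}\Big)\frac{(U-Y_\delta)^2}{K_1K_2}\ge\frac{Z_\delta^2}9.\qquad∎$$

### B.3 Proof of Theorem 2 (all-policy realizability)

Let $\mu(o,a)$ be the law of the type and action under $\mu^{\pi_E}$, with marginal $\nu(o)$. Set $\bar\pi(a|o)=\mu(o,a)/\nu(o)$, with an arbitrary choice when $\nu(o)=0$.

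Define an MDP on types, started from the law of the type under $\nu_0$. Its reward $\bar r$ and its transitions at $(o,a)$ average the original ones under $\mu^{\pi_E}(\cdot|o,a)$. When $\mu(o,a)=0$, use any state of type $o$.

If $\pi$ depends only on the type, then so do $Q^\pi$ and $V^\pi$, by Assumption 2. Averaging the Bellman equations shows that $\pi$ has the same return in both MDPs. Summing the expert's flow equations over each type shows that $\mu$ is the occupancy measure of $\bar\pi$ in the new MDP. Therefore $\rho^{\bar\pi}=\rho^{\pi_E}$.

Run $\bar\pi$ in the new MDP up to an independent time $T$ with $\mathbb P[T=t]=(1-\gamma)\gamma^t$, and let

$$\ell=\sum_{t=0}^T\log\frac{\bar\pi(a_t|o_t)}{\widehat\pi(a_t|o_t)}.$$

A change of measure and $e^{-\ell}\ge1-\ell$ give

$$\rho^{\widehat\pi}\ge\mathbb E^{\bar\pi}\big[\bar r(o_T,a_T)e^{-\ell}\big]\ge\rho^{\pi_E}-\mathbb E^{\bar\pi}\big[\bar r(o_T,a_T)\,\ell\big].$$

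For $\mu(o,a)>0$, apply $\log z\le z-1$ and then the binomial bound of Appendix C twice:

$$\mathbb E_{\rm data}\log\frac{\bar\pi(a|o)}{\widehat\pi(a|o)}\le\mathbb E\Big[\frac{n_o+A}{n_o+1}\Big]-1\le\frac A{n\nu(o)}.$$

We exchange the expectations over the data and the path, and use $0\le\bar r\le1$. This yields

$$\mathbb E[\mathrm{Gap}(\widehat\pi)]\le\mathbb E^{\bar\pi}\sum_{t=0}^T\frac A{n\nu(o_t)}\le\frac{HSA}n.$$

The same computation bounds the expected value of $\mathbb E^{\bar\pi}[\ell]$ by $HSA/n$. This quantity is the KL divergence between the two stopped path laws, and $|\mathrm{Gap}(\widehat\pi)|$ is at most their total variation distance. Pinsker's and Jensen's inequalities give the second claim. ∎

## C Technical tools

We use the chain rule and data processing for the KL divergence, together with Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the bound $\mathrm{KL}\le\chi^2$ (Tsybakov, 2009, Chapter 2). The latter gives

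$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac1{10}+\delta)\,\|\,\mathrm{Ber}(\tfrac1{10})\big)\le\frac{\delta^2}{0.09}\le12\delta^2.$$

For $X\sim\mathrm{Bin}(m,p)$ with $p>0$, we also use

$$\mathbb E\Big[\frac1{X+1}\Big]=\frac{1-(1-p)^{m+1}}{(m+1)p}\le\frac1{(m+1)p}.$$
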